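# The Order of Strict Minima in Polynomial Vector Optimization: Two-Sided Bounds for Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—A polynomial mapping of degree at most $d$ is minimized, with respect to a polyhedral preorder, on a subset of $\mathbb R^n$ given by $n-p$ equations of degree at most $d$ whose gradients are independent away from the point under study. The largest possible order of a strict local minimum is shown to lie between $(c_dn/p)^{p-1}d^n$ and $(6n/p)^{p-1}d^n$ for all $d\ge2$ and $1\le p\le n$. Here $c_d>0$ depends only on $d$ and is the same for all even $d$. Thus, for fixed $p$ and $d$, the worst-case number of derivatives needed to recognize a strict minimum grows exactly as $n^{p-1}d^n$. As a corollary, the value $d^n$ suggested by Kollár for the real Łojasiewicz exponent is exceeded by a factor exponential in $n$, for every $d\ge2$ and all large $n$. This happens already for systems of quadratic equations.

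**Keywords:** vector optimization, strict minima, higher-order optimality conditions, Łojasiewicz exponent, quadratic equations.

## 1. INTRODUCTION

This paper concerns the number of derivatives that may be needed to recognize a local minimum in a vector optimization problem with polynomial data. We begin by stating the problem.

Let $Y=\mathbb R^m$ carry the strict preorder
$$y_1\prec y_2\iff y_2-y_1\in P$$
generated by an asymmetric convex cone $P$ that has interior points. We assume that its closure is polyhedral, so that
$$\mathrm{cl}P=\{y\mid b_i^*(y)\ge0,\ i=1,\dots,I\}$$
for some nonzero linear functionals $b_i^*$, and we set $\sigma(y):=\max_i b_i^*(y)$. For the Pareto order, the $b_i^*$ are the coordinates.

Given a set $Q\subset\mathbb R^n$, a point $x^0\in Q$, and a mapping $F:\mathbb R^n\to Y$, define
$$\Phi(x):=\sigma(F(x)-F(x^0)).$$
By the scalarization theorem of Bakhtin and Gorokhovik [1, Theorem 1], $x^0$ is a point of local weak $\prec$-minimum of $F$ on $Q$ exactly when $\Phi\ge0$ on $Q$ near $x^0$.

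**Definition 1** (cf. [9]). We call $x^0$ a *point of strict local $\prec$-minimum* if $\Phi(x)>0$ for all $x\in Q\setminus\{x^0\}$ close to $x^0$. Its *order* is the infimum of the numbers $\alpha>0$ for which there exists $c>0$ such that
$$\Phi(x)\ge c\|x-x^0\|^\alpha\quad\text{for all }x\in Q\text{ close to }x^0. \tag{1}$$

Such a point is, in particular, a point of local strong $\prec$-minimum in the sense of [1]. For differentiable mappings, [1] gives minimality conditions in terms of first and second derivatives. When these are inconclusive, one turns to higher derivatives. The following standard observation shows that the order measures how far one has to go.

**Theorem 1** (on finite determinacy)**.** *Let $x^0$ be a point of strict local $\prec$-minimum of order $\alpha$ of a polynomial mapping $F$ on $Q$, and let $k$ be a positive integer.*

(a) *If $k>\alpha$, then $x^0$ is a point of strict local $\prec$-minimum of every mapping $\widetilde F=F+o(\|x-x^0\|^k)$.*

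(b) *If $k+1<\alpha$, then there is a polynomial mapping $\widetilde F$ that has the same derivatives at $x^0$ up to order $k$ as $F$ and for which $x^0$ is not even a point of local weak $\prec$-minimum.*

**Proof.** Statement (a) follows from (1) and the Lipschitz continuity of $\sigma$.

To prove (b), assume that $x^0=0$. There is a sequence $x_j\to0$ in $Q\setminus\{0\}$ with $\Phi(x_j)=o(\|x_j\|^{k+1})$. Passing to a subsequence, we find a linear function $l$ such that $l(x_j)\ge\|x_j\|$. Take $y^0\in\mathrm{int}P$ and $\widetilde F:=F-l^{k+1}y^0$. Then
$$\sigma(\widetilde F(x_j)-\widetilde F(0))\le\Phi(x_j)+l(x_j)^{k+1}\sigma(-y^0)<0$$
for large $j$, as required.

We consider feasible sets of the following kind.

**Definition 2.** Let $1\le p\le n$. A set $Q\ni x^0$ is *of type $(n,p,d)$ at $x^0$* if
$$Q=\{x\in\mathbb R^n\mid g_1(x)=\dots=g_{n-p}(x)=0\},$$
where the $g_j$ are polynomials of degree at most $d$ whose gradients are linearly independent at all points of $Q\setminus\{x^0\}$ close to $x^0$. We denote by $L(n,p,d)$ the supremum of the orders of strict local $\prec$-minima on such sets. The supremum is taken over all $m$, all cones $P$ as above, and all polynomial mappings $F$ of degree at most $d$.

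Nothing is required of the gradients at $x^0$ itself. The case $p=n$ is the unconstrained problem.

**Example 1** (see [11, 14]). Consider the polynomials
$$x_2-x_1^d,\quad\dots,\quad x_n-x_{n-1}^d,\quad x_n^d.$$
Use the first $n-p$ of them as constraints and the others, taken with both signs, as Pareto objectives. Along the curve $(t,t^d,\dots,t^{d^{n-1}})$, $t>0$, we have $\Phi=t^{d^n}$. Hence $L(n,p,d)\ge d^n$.

The order is a Łojasiewicz exponent. For complex equations with an isolated zero, Example 1 is extremal [8, 10]. Over the reals, effective upper bounds were obtained in [2, 6, 11, 12, 14]. In particular, Kollár [11, Theorem 4] proved that
$$L(n,n,d)\le\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n. \tag{2}$$
The binomial coefficient comes from counting critical points. Kollár suggested [11, Remark 5] that it may be superfluous, so that Example 1 would be extremal over the reals as well. That example remains the lower bound in [2], and we know of no better published one.

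Our aim is to show that the count of critical points gives the true growth in $n$, for every degree and every fixed dimension of the feasible set. We prove (Theorem 4) that
$$\Big(\frac{c_d\,n}{p}\Big)^{p-1}d^n\le L(n,p,d)\le\Big(\frac{6n}{p}\Big)^{p-1}d^n,\qquad d\ge2,\quad 1\le p\le n, \tag{3}$$
where $c_d>0$ depends only on $d$, and $c_d=c_2$ for all even $d$.

The ratio of the two sides of (3) does not depend on $n$. For instance, the worst order for quadratic data is $2^n$ on curves and, up to constant factors, $n2^n$ on surfaces and $n^22^n$ on three-dimensional sets. Taking $p$ proportional to $n$, we find that Kollár's suggestion fails by an exponential factor in every degree $d\ge2$, even when only equations are used (Corollary 2).

The upper bound in (3) is obtained by adapting the method of [11]. The main contribution is the lower bound. Our constants $c_d$ are very small, so the examples surpass $d^n$ only for large $n$. We do not determine the best exponential factor in (2).

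## 2. FLAT PRODUCTS AND BINOMIAL SYSTEMS

In Example 1, each variable multiplies the order by $d$. To improve on it, we must build into the chain of equations an additional computation that gains more than it costs.

The gain will come from a quotient of two products of $K=pD$ factors that has a minimum of order at least $2D^p$. Evaluating these products with one new variable per factor would waste a factor exponential in $K$. We show that the chain can evaluate the quotient while losing only a factor proportional to $K$.

The products are derived from the identity $(1+s^D)+(r^D-s^D)=1+r^D$, in which all three terms split into linear factors over $\mathbb C$. This is the classical Fermat pencil. For its role in the theory of line arrangements and of critical sets of products of linear forms, see [4, 5].

**Lemma 1.** *Let $p\ge2$, let $D\ge2$ be even, and let $K=pD$. There exist polynomials $u_k^\pm(s)$, $k=1,\dots,K$, in $s=(s_1,\dots,s_p)$, each equal to $1$ at the origin and each a linear combination of $1$ and the monomials $s_i$, $s_i^2$, $s_is_{i+1}$, such that the function*
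$$H(s):=\prod_{k=1}^K\frac{u_k^+(s)}{u_k^-(s)}$$
*has the following properties:*

(i) *$H(s)>1$ for all small $s\ne0$;*

(ii) *$H(s(\theta))-1=O(\theta^{2D^p})$ along an analytic curve $s(\theta)$ with $s(0)=0$ and $s_1(\theta)=\theta$.*

**Proof.** Set $s_{p+1}:=0$, $A_i:=1+s_i^D$, $B_i:=(1+s_{i+1})^D-s_i^D$, and
$$H:=\prod_{i=1}^p\frac{(A_i+B_i)^2}{4A_iB_i}=\prod_{i=1}^p\Big(1+\frac{(B_i-A_i)^2}{4A_iB_i}\Big).$$
A real binary form of even degree $D$ is a product of $D/2$ real quadratic forms. Hence each of $A_i$, $B_i$, and $A_i+B_i=1+(1+s_{i+1})^D$ is a product of $D/2$ real polynomials of degree at most two in $s_i,s_{i+1}$. None of these factors vanishes at the origin, and $H(0)=1$. Normalizing the factors, we obtain the required representation.

Near the origin, $H\ge1$, with equality only if all the differences
$$B_i-A_i=(1+s_{i+1})^D-1-2s_i^D$$
vanish. In that case $s_p=0$, then $s_{p-1}=0$, and so on. This proves (i).

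For (ii), take $s_1=\theta$ and $s_{i+1}=(1+2s_i^D)^{1/D}-1$ for $i<p$. Then $B_i=A_i$ for $i<p$, while $B_p-A_p=-2s_p^D=O(\theta^{D^p})$. This completes the proof.

We now describe the equations that will evaluate $H$.

**Definition 3.** A *binomial system of degree $d$* in variables $z_0,\dots,z_{\nu-1}$, with a finite set of parameters $u$, is a system of equations
$$z_jM_j=z_{j'}^{\,d},\qquad j=1,\dots,\nu-1. \tag{4}$$
Here $j'<j$ is an index depending on $j$. The *multiplier* $M_j$ is either one parameter or a product of at most $d-1$ variables with indices less than $j$; the empty product $1$ is allowed. The $j$th equation is called a *step* from $z_{j'}$ to $z_j$. A variable from which no step starts is called *terminal*.

If $z_0$ and the parameters are positive, system (4) has a unique solution. It has the form
$$z_j=z_0^{w_j}m_j(u), \tag{5}$$
where $m_j$ is a Laurent monomial and $w_j$ is an integer, called the *weight* of $z_j$. All identities in the rest of this section refer to this solution.

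A *run of length $h$* consists of $h$ consecutive steps leading from a variable $a$ to a variable $b$. Denote its multipliers, in the order in which the steps are made, by $S_{h-1},\dots,S_1,S_0$. Eliminating the intermediate variables, we get
$$a^{d^h}=b\prod_{i=0}^{h-1}S_i^{\,d^i}. \tag{6}$$

A *double run* is a pair of runs of the same length, marked by the signs $+$ and $-$. For a double run we write $a=a^+/a^-$, $b=b^+/b^-$, and $S_i=S_i^+/S_i^-$, so that (6) remains valid. We will prescribe the multipliers of a double run by giving these quotients, with the numerator placed in the first run and the denominator in the second. For example, if $b$ belongs to another double run, then $S_i=b^{-1}$ means $S_i^+=b^-$ and $S_i^-=b^+$. Multipliers that are not specified are equal to $1$.

**Example 2.** Suppose that the two runs start from the same variable and that their multipliers are parameters. Then $a=1$, and (6) gives $b^-/b^+=\prod_iS_i^{d^i}$. Here $2h$ variables multiply the weight by only $d^h$, so a factor $d^h$ is lost. In return we get a product of just $h$ quotients, with unequal exponents.

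To obtain, with the same loss, a number of quotients proportional to $d^h$ and all with the same exponent, we split the large exponents along a tree.

**Lemma 2.** *Let $d,K\ge2$ and $\ell=\lceil\log_dK\rceil+2$. There exist a tree with vertices $1,\dots,K$, rooted at $1$, and integer heights $\ell=h_1\ge h_2\ge\dots\ge h_K\ge2$ such that:*

(i) *each child has smaller height than its parent;*

(ii) *each vertex has at most $d-1$ children of any given height;*

(iii) *$h_1+\dots+h_K\le4K$.*

**Proof.** Start with a root of height $\ell$. For $h=\ell-1,\dots,2$ in turn, attach $d-1$ children of height $h$ to each vertex of greater height. Add the vertices one at a time, and stop when there are $K$ of them. A completed stage $h$ leaves $d^{\ell-h}$ vertices, so the number $K$ is reached. Since $d^{\ell-3}<K$, we have
$$\sum_kh_k=2K+\sum_{h=3}^{\ell}\#\{k\mid h_k\ge h\}\le2K+2d^{\ell-3}\le4K,$$
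which proves the lemma.

Assign to each vertex $k$ of such a tree a double run of length $h_k$, with quotients $a_k$, $b_k$, $S_{k,i}$. For $2\le i<h_k$, let $S_{k,i}$ be the product of the quotients $a_c$ over the children $c$ of $k$ that have height $i$. Multiply identities (6) over all vertices. For each $c\ne1$, the factor $a_c^{d^{h_c}}$ occurs once on each side and cancels. Therefore,
$$a_1^{d^\ell}=\prod_{k=1}^Kb_k\,S_{k,0}\,S_{k,1}^{\,d}. \tag{7}$$
We call this collection of runs a *tree of size $K$*. Its multipliers $S_{k,0}$ and $S_{k,1}$ are still at our disposal.

**Lemma 3** (on the evaluation of a product)**.** *Let $d\ge2$, $K\ge16$, and $\nu\ge32K$. There exists a binomial system of degree $d$ in $\nu$ variables, with parameters $u_1^\pm,\dots,u_K^\pm$, that has positive weights and exactly two terminal variables $v^+$ and $v^-$. These variables satisfy*
$$\frac{v^-}{v^+}=U^{d^2},\qquad\text{where }\ U:=\prod_{k=1}^K\frac{u_k^+}{u_k^-}, \tag{8}$$
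*and have a common weight*
$$w\ge\frac{d^{\nu-6}}{2K}. \tag{9}$$

**Proof.** Set $T:=\lceil\log_2K\rceil+6$. Since $K\ge16$, we have
$$T\le K,\qquad d^T\ge64K,\qquad 2T^2+5T\le24K. \tag{10}$$

*Choice of the multipliers.* Take a tree of size $K$. The height $\ell$ of its root satisfies $\ell\le T-4$. Put $S_{k,1}=u_k^+/u_k^-$ for all $k$, and $S_{k,0}=b_{k+T}^{-1}$ for $k\le K-T$. By (7),
$$a_1^{d^\ell}=b_1\cdots b_T\,U^d. \tag{11}$$

To remove the factors $b_1,\dots,b_T$, take a second tree, of size $T$, whose data we mark by a bar. The height of its root satisfies $3\le\bar\ell\le\ell$. Put $\bar S_{k,1}=b_k$ for $k\le T$, and $\bar S_{k,0}=\bar b_{k+1}^{-1}$ for $k<T$. Then (7) gives
$$\bar a_1^{\,d^{\bar\ell}}=\bar b_1\,(b_1\cdots b_T)^d. \tag{12}$$

Finally, take a double run of length $\ell+2$ whose two runs start from the same variable and end at $v^+$ and $v^-$. Give it the multipliers
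$$S_{\ell+1}=a_1,\qquad S_{\bar\ell}=\bar a_1^{-1},\qquad S_0=\bar b_1.$$
By (6), (11), and (12),
$$\frac{v^-}{v^+}=a_1^{d^{\ell+1}}\,\bar a_1^{-d^{\bar\ell}}\,\bar b_1=U^{d^2}.$$

*Arrangement of the runs.* By a *gap* we mean a run of length $T$ with all multipliers equal to $1$. Starting from $z_0$, lay out the following runs so that each begins where the preceding one ends:

1. An initial run with all multipliers equal to $1$. Its length, possibly zero, is chosen below.
2. The double runs of the first tree, in the order $K,K-1,\dots,1$, with a gap after the last double run of each height.
3. The double runs of the second tree, in the order $T,T-1,\dots,1$, with a gap after each of them.

In each double run, the $+$ run precedes the $-$ run. Both runs of the final double run start at the end of this chain. Thus, only $v^\pm$ are terminal.

By Lemma 2 and (10), the number of variables other than those created by the initial run is at most
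$$1+8K+(\ell-1)T+8T+T^2+2(\ell+2)\le8K+2T^2+5T\le32K.$$
We choose the length of the initial run so that there are exactly $\nu$ variables.

Define the *depth* of a variable as the number of steps leading to it from $z_0$. We claim that the multiplier of a step ending at depth $j$ contains only variables of depth at most $j-1-T$. For the multipliers $S_{k,0}$, this holds because the double runs $k+T$ and $k$ are separated by $T-1$ double runs, and hence by at least $4(T-1)\ge T$ steps. In all other cases, a gap lies between the variable and the step that uses it. In particular, we have constructed a binomial system of degree $d$.

*Estimate of the weights.* Let a variable of depth $j$ be reached by a path containing $e$ steps with multiplier different from $1$. Then $e\le32K$, so $ed^{-T}\le1/2$ by (10). We show by induction on $j$ that the weight of this variable lies between $(1-ed^{-T})d^j$ and $d^j$.

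A step multiplies the weight by $d$ and subtracts the weight of its multiplier. For a step ending at depth $j$, the claim above and the induction hypothesis show that the subtracted number lies between $0$ and $(d-1)d^{j-1-T}\le d^{j-T}$. This gives the induction step. Hence every variable of depth $j$ has weight at least $d^j/2$.

The weights of $v^+$ and $v^-$ coincide by (8), and their depth is $\nu-1-(\ell+2)$. Since $d^{\ell-3}<K$, we obtain
$$w\ge\frac12d^{\nu-\ell-3}\ge\frac{d^{\nu-6}}{2K}.$$
This completes the proof.

## 3. AN UPPER BOUND FOR THE ORDER OF A STRICT LOCAL $\prec$-MINIMUM

We use standard properties of semialgebraic sets and functions [3], together with the following count of critical points (see [11, Corollary 14] and [13]).

Write $x=(x_1,x')$, and let $1\le r\le n$. In the space of $r$-tuples $G$ of complex polynomials of degree at most $d$, there is a proper algebraic subset $\Sigma_r$ such that, for $G\notin\Sigma_r$, the system
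$$G(x)=0,\qquad\operatorname{rank}\frac{\partial G}{\partial x'}(x)<r \tag{13}$$
has at most $\binom{n-1}{n-r}d^r(d-1)^{n-r}$ solutions in $\mathbb C^n$. For $r>n$, we denote by $\Sigma_r$ a proper algebraic subset outside of which the system $G=0$ has no solutions.

**Theorem 2** (an upper bound for the order)**.** *Let $Q$ be of type $(n,p,d)$ at $x^0$, and let $x^0$ be a point of strict local $\prec$-minimum on $Q$ of a polynomial mapping of degree at most $d$. Then (1) holds with $\alpha=N$, where*
$$N:=d^n\max_{0\le j\le p-1}\binom{n-1}{j}.$$

**Proof.** Assume that $x^0=0$. We have $\Phi=\max_if_i$, where $f_i:=b_i^*(F-F(0))$. Choose a closed ball $B$ centered at the origin such that, on $(Q\cap B)\setminus\{0\}$, the function $\Phi$ is positive and the gradients of the $g_j$ are independent. For $t>0$, define
$$\mu(t):=\min\{\Phi(x)\mid x\in Q\cap B,\ x_1=t\},\qquad\min\varnothing:=+\infty.$$
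It suffices to prove that $\mu(t)\ge ct^N$ for small $t$, because the same argument applies to every coordinate taken with either sign.

The function $\mu$ is positive and semialgebraic. If its limit as $t\to0$ is not zero, there is nothing to prove. Otherwise, $\mu(t)=at^\beta(1+o(1))$ with $a,\beta>0$, and we must show that $\beta\le N$.

For small $t$, all minimizers in the definition of $\mu(t)$ lie in the interior of $B$. Moreover, $x_1$ has only finitely many critical values on the manifold $(Q\cap\mathrm{int}B)\setminus\{0\}$. Hence, for small $t$, the matrix $\partial g/\partial x'$ has rank $n-p$ at these minimizers.

Choose tuples $(g^k,f^k)\to(g,f)$ of real polynomials of degree at most $d$ such that
$$(g^k,f^k_J)\notin\Sigma_{n-p+|J|}\quad\text{for every nonempty }J\subset\{1,\dots,I\},$$
where $f_J^k:=(f_i^k)_{i\in J}$. Let $\mu_k(t)$ be the corresponding minimum values.

For each fixed small $t$, we have $\mu_k(t)\to\mu(t)$. Indeed, the implicit function theorem gives $\limsup\mu_k(t)\le\mu(t)$, and compactness gives $\liminf\mu_k(t)\ge\mu(t)$. The minimizers of the perturbed problems can therefore accumulate only at minimizers of the original problem. In particular, they are interior points of $B$ for large $k$.

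Let $x$ be such a minimizer, let $\eta=\mu_k(t)$, and let $J=\{i\mid f_i^k(x)=\eta\}$. By the Fritz John rule, $x$ solves (13) with
$$G=(g^k,\ f_J^k-\eta). \tag{14}$$

Now fix $k$ and $J$. Let $W\subset\mathbb C^{n+1}$ be the algebraic set of all pairs $(x,\eta)$ satisfying (13) with $G$ given by (14). For all but finitely many $\eta$, this $G$ lies outside $\Sigma_{n-p+|J|}$. Since $|J|\ge1$, the fiber of $W$ over such an $\eta$ has at most $N$ points.

Consequently, the Zariski closure of the image of $W$ under $(x,\eta)\mapsto(t,\eta):=(x_1,\eta)$ is a finite union of irreducible curves and points. Let $R_J^k(t,\eta)$ be the product of the reduced equations of these curves and of the factors $\eta-\eta_0$ corresponding to the points $(t_0,\eta_0)$. Counting the roots for generic $\eta$ gives $\deg_tR_J^k\le N$. By the Bézout inequality [7], the total degree of $R_J^k$ is bounded independently of $k$.

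Normalize these polynomials and pass to a subsequence along which $R_J^k\to R_J\ne0$ for all $J$. Then
$$\prod_JR_J(t,\mu(t))=0\quad\text{for all small }t>0.$$
By semialgebraicity, one factor $R_J(t,\mu(t))$ vanishes for all small $t>0$. Hence two distinct monomials $t^i\eta^j$ and $t^{i'}\eta^{j'}$ of $R_J$ satisfy $i+\beta j=i'+\beta j'$. It follows that $\beta\le|i-i'|\le N$, as required.

**Corollary 1.** *Theorem 2 remains valid if the feasible set is the intersection of a set $Q$ of type $(n,p,d)$ with finitely many sets $\{h_k\le0\}$, where the $h_k$ are polynomials of degree at most $d$.*

Indeed, as in [11, Corollary 6], it is enough to apply the above proof to $\max\{f_i,h_k\}$ on $Q$.

## 4. A LOWER BOUND FOR THE ORDER OF A STRICT LOCAL $\prec$-MINIMUM

In this section, $\delta:=2$ if $d$ is even and $\delta:=d$ if $d$ is odd.

**Theorem 3** (existence of minima of high order)**.** *Let $d\ge2$ and $p\ge2$, let $D\ge8$ be even, and let $n\ge32pD+3p$. There exist a set $Q$ of type $(n,p,d)$ at the origin and a polynomial $f$ of degree at most $d$, with $f(0)=0$, such that:*

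(i) *near the origin, $Q$ is an analytic manifold of dimension $p$, and $f>0$ on $Q\setminus\{0\}$;*

(ii) *$Q$ contains an analytic curve $x(t)$, with $x(0)=0$ and one coordinate equal to $t$, along which $f(x(t))=O(t^\Lambda)$, where*
$$\Lambda\ge\frac4p\,\delta^{-3p-6}\,D^{p-1}d^n. \tag{15}$$

*In particular, $f$ has a strict local minimum on $Q$ of order at least $\Lambda$.*

**Proof.** We first prove the statement for every $d\ge2$ with $\delta$ replaced by $d$. We then improve the bound for even $d$.

*The equations.* Set $K:=pD\ge16$ and $\nu:=n-3p\ge32K$. The $n$ variables are
$$\xi,\qquad s_1,\dots,s_p,\qquad q_1,\dots,q_p,\qquad q_1',\dots,q_{p-1}',\qquad z_0,\dots,z_{\nu-1}.$$
First impose the equations
$$q_i=s_i^2,\qquad q_i'=s_is_{i+1},\qquad z_0=\xi^2+s_1^2+\dots+s_p^2. \tag{16}$$

Using (16), write the polynomials $u_k^\pm(s)$ of Lemma 1 as affine functions of $(s,q,q')$. Impose the $\nu-1$ equations of the binomial system of Lemma 3, with these affine functions in place of the parameters. Finally, impose the equation
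$$s_1=(v^+)^2+(v^-)^2. \tag{17}$$

Altogether there are $2p+(\nu-1)+1=n-p$ equations of degree at most $d$. Let $Q$ be their solution set, and let
$$f:=v^--v^+.$$
We work in a small neighborhood of the origin, where all $u_k^\pm$ are positive.

*The structure of $Q$.* All weights are positive integers. Therefore, formulas (16) and (5) express $(q,q',z)$ as an analytic function of $(\xi,s)$ that vanishes at the origin. Denote the graph of this function by $\Gamma$. All the equations other than (17) hold on $\Gamma$.

Every point of $Q$ near the origin lies on $\Gamma$. If $(\xi,s)\ne0$, then $z_0>0$, and this follows from the uniqueness of solution (5). If $(\xi,s)=0$, then $q=0$ and $q'=0$ by (16), and $v^\pm=0$ by (17). By (4), if a step ends at a variable equal to zero, then it starts at a variable equal to zero. Since only $v^\pm$ are terminal, we get $z=0$.

On $\Gamma$, equation (17) takes the form
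$$s_1=(\xi^2+\|s\|^2)^{2w}E(s) \tag{18}$$
with an analytic function $E$. By the implicit function theorem, it determines $s_1$ analytically in terms of $\xi,s_2,\dots,s_p$. Thus, $Q$ is an analytic manifold of dimension $p$ near the origin.

At a point of $Q\setminus\{0\}$, all $z_j$ are positive. The Jacobian matrix of the first $n-p-1$ equations with respect to $(q,q',z)$ is then triangular with nonzero diagonal. By (18), the last equation has a nonzero differential along $\Gamma$. Hence all $n-p$ gradients are independent, and $Q$ is of type $(n,p,d)$.

*The objective function.* By (8), on $Q$ we have
$$f=v^+\big(H(s)^{d^2}-1\big). \tag{19}$$
On $Q\setminus\{0\}$ we have $v^+>0$, so $s_1>0$ by (17). Lemma 1(i) now gives $f>0$.

To construct the curve, substitute $\xi=t$ and the curve $s=s(\theta)$ of Lemma 1(ii) into (18). The resulting equation has an analytic solution $\theta(t)=O(t^{4w})$, which defines a curve $x(t)$ in $Q$. By (19), $f(x(t))=O(t^\Lambda)$ with $\Lambda=8wD^p$. By (9),
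$$\Lambda\ge\frac{4D^p\,d^{\,n-3p-6}}{pD}=\frac4p\,d^{-3p-6}D^{p-1}d^n.$$
Note that all coordinates of $x(t)$ other than $\xi$ are $O(t^2)$.

*Even degrees.* Let $d=2\kappa$ with $\kappa\ge2$. We compose the example just constructed for degree $2$ with the chain of Example 1. A similar device is attributed to Pemantle in [11, Remark 5].

Denote the data of the quadratic example by $Q_2$, $f_2$, $\Lambda_2$. Order its coordinates so that $X_n=\xi$, and write its curve as $X(t)=(\widehat X(t),t)$, where $\widehat X(t)=O(t^2)$. Define
$$\Theta(x):=(x_2-x_1^\kappa,\ \dots,\ x_n-x_{n-1}^\kappa,\ x_n^\kappa),\qquad Q:=\Theta^{-1}(Q_2),\qquad f:=f_2\circ\Theta.$$
The composed polynomials have degree at most $d$. Since $\Theta^{-1}(0)=\{0\}$, we have $f>0$ on $Q\setminus\{0\}$ near the origin.

The image of $\Theta'(0)$ is the hyperplane $X_n=0$, and the tangent vector of $X(t)$ at $t=0$ lies outside it. Hence $\Theta$ is transversal to the manifold $Q_2$ near the origin. It follows that $Q$ is an analytic manifold there and that the composed equations have independent gradients on $Q\setminus\{0\}$.

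Given $\tau\in\mathbb R$ and $\widehat X\in\mathbb R^{n-1}$, set $x_1=\tau$ and $x_{i+1}=x_i^\kappa+\widehat X_i$. Then $x_n^\kappa=\varphi(\tau,\widehat X)$, where $\varphi$ is a polynomial with $\varphi(\tau,0)=\tau^{\kappa^n}$. The equation
$$t=\varphi(\tau,\widehat X(t))=\tau^{\kappa^n}+O(t^2)$$
has an analytic solution $t(\tau)=O(\tau^{\kappa^n})$. We obtain a curve $x(\tau)$ in $Q$ with $x_1=\tau$ and $\Theta(x(\tau))=X(t(\tau))$. Along this curve, $f=O(\tau^{\kappa^n\Lambda_2})$, which gives (15) with $\delta=2$. This completes the proof.

The example works for any prescribed ordering cone: if $y^0\in\mathrm{int}P$ and $F=fy^0$, then $\Phi=\sigma(y^0)f$ on $Q$ near the origin. Note also that, although $Q$ is a manifold, its defining equations degenerate at the origin. We make no claim about problems whose constraint gradients are independent at $x^0$ as well.

**Theorem 4** (two-sided bounds)**.** *For all $d\ge2$ and $1\le p\le n$,*
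$$\Big(\frac{c_d\,n}{p}\Big)^{p-1}d^n\le L(n,p,d)\le\Big(\frac{6n}{p}\Big)^{p-1}d^n,\qquad\text{where }\ c_d:=\frac1{80\,\delta^{12}}.$$

**Proof.** The upper bound follows from Theorem 2. This is immediate for $p=1$, and for $p\ge2$ we have
$$\sum_{j=0}^{p-1}\binom{n-1}{j}\le\Big(\frac{\mathrm e(n-1)}{p-1}\Big)^{p-1}\le\Big(\frac{6n}{p}\Big)^{p-1}.$$

If $p=1$ or $n<400p$, the lower bound follows from Example 1. Otherwise, let $D$ be the largest even integer not exceeding $n/(33p)$. Then
$$D\ge12,\qquad D\ge\frac{n}{40p},\qquad32pD+3p\le n.$$
For $p\ge2$ we have $4/p\ge2^{-(p-1)}$ and $3p+6\le12(p-1)$. Hence Theorem 3 yields
$$L(n,p,d)\ge\frac4p\,\delta^{-3p-6}\Big(\frac n{40p}\Big)^{p-1}d^n\ge\Big(\frac{n}{80\,\delta^{12}p}\Big)^{p-1}d^n,$$
as required.

**Corollary 2.** *Let $d\ge2$, $n\ge8/c_d$, and $\gamma:=2^{c_d/4}>1$. There exist real polynomials $G_1,\dots,G_k$, $k<n$, of degree at most $d$ in $n$ variables, for which the origin is an isolated real common zero and the following statements hold.*

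(a) *The inequality $\max_i|G_i(x)|\ge c\|x\|^\alpha$ with $c>0$ can hold near the origin only if $\alpha\ge\gamma^nd^n$.*

(b) *The mapping $(G_1,\dots,G_k,-G_1-\dots-G_k)$ has a strict local Pareto minimum on $\mathbb R^n$ of order at least $\gamma^nd^n$.*

(c) *The polynomial $G_1^2+\dots+G_k^2$, of degree at most $2d$, has a strict local minimum on $\mathbb R^n$ of order at least $2\gamma^nd^n$.*

**Proof.** Take $p=\lfloor c_dn/2\rfloor$. Then $p\ge4$, $n\ge400p$, $c_dn/p\ge2$, and $p-1\ge c_dn/4$. The example used in the proof of Theorem 4 therefore has
$$\Lambda\ge2^{p-1}d^n\ge\gamma^nd^n.$$
Let the $G_i$ be its $n-p$ constraint polynomials together with $f$. By Theorem 3(i), their real common zero at the origin is isolated. The components of the mapping in (b) sum to zero, so their maximum is positive unless all $G_i$ vanish. Along the curve of Theorem 3(ii), all $G_i$ are $O(t^\Lambda)$, while $\|x(t)\|\ge|t|$. All three statements follow.

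Thus, for every fixed $d\ge2$, the binomial coefficient in Kollár's bound (2) cannot be replaced by a factor that is subexponential in $n$. For $d=2$, statement (a) gives systems of real quadratic equations whose Łojasiewicz exponent exceeds the complex bound $2^n$ exponentially. Statement (c) gives quartics whose minimum is of exponentially higher order than the value $2^{n+1}$ obtained by summing the squares in Example 1.
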